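# Remote State Estimation with Smart Sensors over Markov–Rayleigh Fading Channels: Exact Stability Conditions for Short-Memory and Clarke Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smart sensor sends its local estimate of a linear process over a lossy link. For finite-state Markov channels, Liu, Quevedo, Li, Johansson and Vucetic proved that the remote estimator is mean-square stable if and only if $\rho^2(\mathbf A)\rho(\mathbf{DM})<1$. We let the drop probability depend also on an independent stationary Rayleigh fading vector, through an even quasi-concave function that is Hölder continuous at the origin. For every Doppler spectrum, we enclose the rate $\lambda$ that replaces $\rho(\mathbf{DM})$ between convergent bounds, and prove stability for $\rho^2(\mathbf A)\lambda<1$ and instability for $\rho^2(\mathbf A)\lambda>1$. We settle the case of equality for two classes of channels. For short-memory fading, which includes all stable autoregressive moving-average models, stability holds if and only if $\rho^2(\mathbf A)\lambda<1$. For Clarke's model with Doppler frequency below half the slot rate, it holds if and only if $\rho^2(\mathbf A)\lambda\le1$, provided the drop functions depend only on the received power, none vanishes identically, and not all are constant.

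## I. Introduction

### A. Motivation

The mean-square error (MSE) of a remote estimator for an unstable process is governed by rare, long runs of lost packets. Liu et al. [1] found the exact stability condition when the losses are driven by a finite-state Markov chain.

A multipath channel, however, has a continuous, approximately Gaussian amplitude. In Clarke's standard model [2], this amplitude is band-limited and is not Markov of any order. Finite-state chains are fitted to its short-time statistics [3], which need not describe long loss runs. This paper derives the stability condition for the Gaussian channel itself. A Markov state is kept in the model, to describe shadowing or interference, so the theorem of [1] is a special case.

### B. Related Works

For **smart sensors**, Schenato [4] treated independent losses, and [1] treated finite-state Markov channels. The condition was extended to several plants sharing Markov channels in [5], and to semi-Markov channels with bounded holding times in [6]. Each of these models reduces to a finite chain.

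For **conventional sensors**, which send raw measurements, the study began with [7]. Sufficient conditions for Markov fading appear in [8]. Marelli et al. [9] cover hidden Markov models, including Gaussian ones, under a uniform bound on the dependence between past and future. Their criterion leaves the case of equality open.

Loss runs are also related to **ball probabilities of Gaussian processes**. For a hard threshold and no Markov state, an exponential rate is known to exist by supermultiplicativity. Feldheim, Feldheim and Mukherjee [10] study its positivity and continuity, and [11] treats related small-deviation problems. A necessary and sufficient stability condition also requires the subexponential factor. For exponential drop curves, that factor comes from a Toeplitz determinant, and it is classical that spectral singularities affect it [12]. General drop curves have no such formula. Our treatment of them builds on the identity behind Royen's proof of the Gaussian correlation inequality [13].

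### C. Contributions

The results below hold under Assumptions 1 and 2 of Section II.

1. We extend the stability threshold of [1] to Markov–Rayleigh channels with any Doppler spectrum, and give convergent two-sided bounds for it.
2. For short-memory fading (Definition 1), we prove that $\rho^2(\mathbf A)\lambda<1$ is necessary and sufficient. This also extends the scheduling theorem of [6] for known current channel states.
3. For Clarke channels (Definition 2), we prove that the necessary and sufficient condition is $\rho^2(\mathbf A)\lambda\le1$, whatever the Jordan structure of $\mathbf A$. This is the main technical result, and it covers hard outage thresholds.
4. For a single-antenna Clarke channel with integrable drop curves, we show that a Markov fit of any fixed order overestimates the admissible $\rho^2(\mathbf A)$ by an unbounded factor as the signal-to-noise ratio (SNR) grows.

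### D. Outline and Notations

Sections II and III give the model and the results. Section IV develops the tools, and Section V proves the results. Section VI gives an example, and Section VII concludes.

*Notations:* $\rho(\cdot)$ is the spectral radius, $\mathbf 1$ is the all-ones vector, and $\mathrm j=\sqrt{-1}$. Between matrices, $\le$ is element-wise and $\preceq$ is the semidefinite order. Complex Gaussian vectors are zero-mean and circularly symmetric. The letters $\eta,\kappa$ denote positive constants that may change from line to line.

## II. System Model

### A. Process Model and Smart Sensor

As in [1], the process is
$$\mathbf x_{t+1}=\mathbf A\mathbf x_t+\mathbf w_t,\qquad \mathbf y_t=\mathbf C\mathbf x_t+\mathbf v_t .$$
The noises are independent, white and Gaussian, with covariances $\mathbf W$ and $\mathbf V\succ0$.

**Assumption 1.** $(\mathbf A,\mathbf C)$ is observable, $(\mathbf A,\sqrt{\mathbf W})$ is controllable, and $\rho(\mathbf A)\ge1$.

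The sensor runs a steady-state Kalman filter, with estimate $\hat{\mathbf x}^s_t$ and error covariance $\bar{\mathbf P}_0$.

### B. Wireless Channel

The channel has two components, independent of each other and of the process.

- The state $s_t\in\{1,\dots,M\}$ is an irreducible aperiodic Markov chain. It has row-stochastic transition matrix $\mathbf M$, stationary distribution $\boldsymbol\beta$, and any initial law.
- The fading $\mathbf h_t\in\mathbb C^L$ is a stationary complex Gaussian process. The covariance of $(\mathbf h_1,\dots,\mathbf h_n)$ is $\boldsymbol\Sigma_n$. The absolutely continuous part of its spectrum has density $\mathbf f(\omega)$ with respect to $d\omega/2\pi$.

Given both components, packets are dropped independently, with probability $d_{s_t}(\mathbf h_t)$ in slot $t$.

**Assumption 2.** Each $d_i:\mathbb C^L\to[0,1]$ is Borel, even and quasi-concave, and $d_i(\mathbf 0)-d_i(\mathbf x)\le\kappa|\mathbf x|^\alpha$ for some $\alpha\in(0,1]$. Not all $d_i$ vanish identically.

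**Example 1.** Constant functions give the model of [1]. The assumption also allows outage thresholds $1\{|\mathbf x|<r_i\}$, exponential curves, and the finite-blocklength curve of [1, Example 1]. The minimum of several such functions, which models channel selection, is allowed too.

For $\epsilon>0$, define
$$I_n(\epsilon)=\log\det(\boldsymbol\Sigma_n+\epsilon^2\mathbf I)-\frac n{2\pi}\int_{-\pi}^{\pi}\log\det(\mathbf f(\omega)+\epsilon^2\mathbf I)\,d\omega .$$
The same formula defines $I_n(0)$ when the integral is finite. Otherwise $I_n(0)=\infty$.

**Definition 1 (Short Memory).** The fading has short memory if at least one of the following holds:

- (S1) $\sup_nI_n(0)<\infty$.
- (S2) $\mathbf h_t=\sum_{k\in\mathbb Z}\boldsymbol\Psi_k\mathbf z_{t-k}$, where $\mathbf z$ is standard white Gaussian noise and $\|\boldsymbol\Psi_k\|$ decays faster than every power of $|k|$.

Stable autoregressive moving-average models satisfy (S2). For $L=1$, the strong Szegő theorem [12] gives (S1) when the spectrum is absolutely continuous and $\log f$ is integrable with Fourier coefficients satisfying $\sum_{k\ge1}k|a_k|^2<\infty$.

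**Definition 2 (Clarke Channel).** The channel is a Clarke channel if:

- the $L$ entries of $\mathbf h_t$ are independent processes with autocorrelation $J_0(\omega_Dk)$, where $J_0$ is the Bessel function and $0<\omega_D<\pi$;
- each $d_i(\mathbf x)$ depends only on $|\mathbf x|$, no $d_i$ vanishes identically, and at least one is non-constant.

Each entry then has spectral density $f(\omega)=2(\omega_D^2-\omega^2)^{-1/2}$ on $|\omega|<\omega_D$, and zero elsewhere.

### C. Remote Estimation and Stability Criteria

Let $\delta_t$ be the number of consecutive drops immediately before slot $t$, with $\delta_0=0$. The remote estimate is $\mathbf A^{\delta_t+1}\hat{\mathbf x}^s_{t-\delta_t-1}$. Its conditional MSE is $c(\delta_t+1)$, where, as in [1],
$$c(n)=\operatorname{Tr}\big(\mathbf A^n\bar{\mathbf P}_0(\mathbf A^n)^\top\big)+\sum_{k=0}^{n-1}\operatorname{Tr}\big(\mathbf A^k\mathbf W(\mathbf A^k)^\top\big).$$

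**Definition 3 (Mean-Square Stability).** The system is stable if
$$J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathsf E[c(\delta_t+1)]<\infty .$$

## III. Main Results

### A. The Necessary and Sufficient Stability Condition

Let $\mathbf D(\mathbf x)=\operatorname{diag}\{d_1(\mathbf x),\dots,d_M(\mathbf x)\}$, and define
$$\mathbf Q_n=\mathsf E[\mathbf D(\mathbf h_1)\mathbf M\cdots\mathbf D(\mathbf h_n)\mathbf M],\qquad q_n=\boldsymbol\beta^\top\mathbf Q_n\mathbf 1,\qquad\lambda=\limsup_{n\to\infty}q_n^{1/n}.$$
Thus $q_n$ is the stationary probability of $n$ consecutive drops, with $q_0=1$.

**Theorem 1.** Under Assumptions 1 and 2,
$$\lambda=\lim_{n\to\infty}\rho(\mathbf Q_n)^{1/n}=\sup_n\rho(\mathbf Q_n)^{1/n},$$
and the following hold.

(i) For every fading spectrum, the system is stable if $\rho^2(\mathbf A)\lambda<1$ and unstable if $\rho^2(\mathbf A)\lambda>1$.

(ii) If the fading has short memory, the system is stable if and only if
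$$\rho^2(\mathbf A)\lambda<1 .$$

(iii) On a Clarke channel, the system is stable if and only if
$$\rho^2(\mathbf A)\lambda\le1 .$$

**Remark 1.** Parts (ii) and (iii) also differ in how stability is lost. Fix a channel with $0<\lambda<1$, and increase the pole of a scalar plant. With short memory, the proof gives $J\ge\eta/(1-\rho^2(\mathbf A)\lambda)$, so the MSE diverges as the threshold is approached. On a Clarke channel, $J$ stays bounded up to the threshold and is infinite beyond it.

**Corollary 1 (Special Case I).** Under Assumptions 1 and 2, if all $d_i$ are constant, the system is stable if and only if $\rho^2(\mathbf A)\rho(\mathbf{DM})<1$.

This is [1, Theorem 1]. For the next case, let $L=1$ and $\mathsf E|h_t|^2=1$. For an average SNR $\Gamma>0$, put
$$S(\Gamma)=\frac1{2\pi}\int_{-\pi}^\pi\log(1+\Gamma f(\omega))\,d\omega .$$

**Corollary 2 (Special Case II).** If $\mathbf D(x)=e^{-\Gamma|x|^2}\mathbf D$ for a constant matrix $\mathbf D$, then $\lambda=\rho(\mathbf{DM})e^{-S(\Gamma)}$. On a Clarke channel, under Assumption 1, stability is then equivalent to $\rho^2(\mathbf A)\rho(\mathbf{DM})\le e^{S(\Gamma)}$.

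Next consider the setting of [6], where $N$ plants share finitely many frequencies. Frequency $k$ has drop functions $d_i^{(k)}$. A scheduler knows the current and past $(s_t,\mathbf h_t)$ and the past packet outcomes. It gives each sensor at most one frequency, and each frequency to at most one sensor.

**Corollary 3 (Several Plants).** Let every plant satisfy Assumption 1, and let the functions $d_i=\min_kd_i^{(k)}$ satisfy Assumption 2. Compute $\lambda$ from these $d_i$, and let $\rho_{\max}$ be the largest spectral radius of the plants. If the fading has short memory, a schedule that stabilizes all estimators exists if and only if $\rho_{\max}^2\lambda<1$.

### B. Upper and Lower Bounds of the Dropout Probability

Let $\mathbf z$ be standard Gaussian in $\mathbb C^L$. For $\sigma>0$, put $a=\min\{\sqrt\sigma,1/2\}$ and
$$\theta(\sigma)=(1-a)^{2L}\min_{i:\,d_i(\mathbf 0)>0}\frac{\mathsf E[d_i(\sigma\mathbf z/a)]}{d_i(\mathbf 0)} ,$$
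and set $\theta(0)=1$. By Assumption 2, $0<\theta\le1$ and $1-\theta(\sigma)=O(\sigma^{\alpha/2})$. Define $B_n(\epsilon)=\theta(\epsilon)^{-n}e^{I_n(\epsilon)}$. Assumption 2 is in force in the rest of the paper.

**Proposition 1 (Convergent bounds).** For all $n\ge1$ and $\epsilon>0$,
$$\rho(\mathbf Q_n)\le\lambda^n\le B_n(\epsilon)\rho(\mathbf Q_n),\qquad \lim_{\epsilon\downarrow0}\lim_{n\to\infty}B_n(\epsilon)^{1/n}=1 .$$
Moreover, $q_n^{1/n}\to\lambda$. If the fading has short memory, then $q_n\ge\eta\lambda^n$ for all $n$.

**Proposition 2 (Closed-form bounds).** Let $L=1$, $\mathsf E|h_t|^2=1$ and $d_i(x)=\varphi_i(\Gamma|x|^2)$, with $\varphi_i$ integrable on $[0,\infty)$. Let $\underline{\mathbf D}$ and $\overline{\mathbf D}$ be diagonal, with $i$th entries equal to the infimum and the supremum over $y>0$ of $(1-e^{-y})^{-1}\int_0^y\varphi_i$. Then
$$(\underline{\mathbf D}\mathbf M)^n\le\det(\mathbf I+\Gamma\boldsymbol\Sigma_n)\,\mathbf Q_n\le(\overline{\mathbf D}\mathbf M)^n, \tag{1}$$
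and $\rho(\underline{\mathbf D}\mathbf M)\le\lambda e^{S(\Gamma)}\le\rho(\overline{\mathbf D}\mathbf M)$.

**Proposition 3 (Upper bound for Clarke channels).** On a Clarke channel, for every $K>0$ there is $\kappa_K$ such that
$$q_n\le\kappa_Kn^{-K}\lambda^n\quad\text{for all }n\ge1 .$$

**Corollary 4 (Markov Fits).** Consider a Clarke channel as in Proposition 2, with fixed curves $\varphi_i$. Fix $k\ge1$. Let $\lambda_k$ be the value of $\rho(\mathbf{DM})$ for the order-$k$ Markov loss model that reproduces the stationary law of $k+1$ consecutive packet outcomes. As $\Gamma\to\infty$,
$$\lambda=\Theta(\Gamma^{-\omega_D/\pi}),\qquad\lambda_k=\Theta(\Gamma^{-1}).$$

Hence $\lambda/\lambda_k\to\infty$. Every plant satisfying Assumption 1 and $1/\lambda<\rho^2(\mathbf A)<1/\lambda_k$ passes the fitted Markov test, yet its estimator is unstable.

## IV. Analysis of the Average Estimation MSE

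### A. Dropout-Run Based Analysis

The estimation cycles of [1] rely on a finite chain of post-success states, which is not available here. We work with $q_n$ directly.

**Lemma 1.** Under Assumption 1,
$$\eta\sum_{n\ge0}\rho^{2n}(\mathbf A)q_n\le J\le\kappa\sum_{n\ge0}\|\mathbf A^n\|^2q_n .$$

*Proof.* Let $\mathbf u$ be a unit left eigenvector of $\mathbf A$ for an eigenvalue of largest modulus. Controllability gives $\mathbf u^*\mathbf W\mathbf u>0$. Therefore
$$\eta\sum_{n=0}^m\rho^{2n}(\mathbf A)\le c(m+1)\le\kappa\sum_{n=0}^m\|\mathbf A^n\|^2 ,$$
and so
$$\eta\sum_n\rho^{2n}(\mathbf A)\mathsf P[\delta_t\ge n]\le\mathsf E[c(\delta_t+1)]\le\kappa\sum_n\|\mathbf A^n\|^2\mathsf P[\delta_t\ge n]. \tag{2}$$
The probability $\mathsf P[\delta_t\ge n]$ is at most $q_n/\min_i\beta_i$, and it tends to $q_n$ as $t\to\infty$. The first fact gives the upper bound. The second, with Fatou's lemma, gives the lower bound. ∎

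### B. Element-Wise Bounds of Matrix Products

Let $\mathcal U$ be the class of bounded nonnegative mixtures of indicators of origin-symmetric convex sets. It contains the $d_i$, and it is closed under products and linear substitutions. We use three known results, in which $\mathbf y$ is a centered Gaussian vector and $F,G\in\mathcal U$.

- **Royen [13]:** $\mathsf E[F(\mathbf y)G(\mathbf y)]\ge\mathsf E[F(\mathbf y)]\,\mathsf E[G(\mathbf y)]$.
- **Anderson [14]:** for fixed $\mathbf x$, $\mathsf E[F(\mathbf y+a\mathbf x)]$ is nonincreasing in $a\ge0$.
- **Prékopa [15]:** marginals of log-concave functions are log-concave.

**Lemma 2 (Scaling and perturbation).** Let $\mathbf y_t,\mathbf e_t\in\mathbb C^L$, $1\le t\le n$, be jointly Gaussian.

(i) For $F\in\mathcal U$, Borel $g\ge0$ and $0<b\le1$,
$$\mathsf E[g(\mathbf y_t/b)F(\mathbf y)]\ge b^{2L}\,\mathsf E[g(\mathbf y_t)F(\mathbf y)].$$

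(ii) If $\operatorname{Cov}(\mathbf e_t)\preceq\sigma_t^2\mathbf I$, then for all states $i_1,\dots,i_n$,
$$\mathsf E\prod_td_{i_t}(\mathbf y_t+\mathbf e_t)\ge\prod_t\theta(\sigma_t)\cdot\mathsf E\prod_td_{i_t}(\mathbf y_t).$$

**Lemma 3 (Element-wise bounds).**

(i) $\mathbf Q_n\mathbf Q_m\le\mathbf Q_{n+m}$.

(ii) $\mathbf Q_{kn}\le B_n(\epsilon)^k\mathbf Q_n^k$ for every $\epsilon\ge0$ with $I_n(\epsilon)<\infty$. For $\epsilon>0$, $I_n(\epsilon)=o(n)$.

(iii) Under (S2), $\mathbf Q_{n+m}\le\kappa\mathbf Q_n\mathbf Q_m$, with $\kappa$ independent of $n$ and $m$.

*Proofs.* See Appendix A. ∎

### C. Pinned Slots of a Clarke Channel

To prove Proposition 3, we show that the correlation between two adjacent runs of length $n$ raises their joint probability by more than any power of $n$.

On a Clarke channel, $d_i(\mathbf x)=\mu_i((|\mathbf x|,\infty])$ for almost every $\mathbf x$, where $\mu_i$ is a measure on $(0,\infty]$ of mass $d_i(\mathbf 0)>0$. We have $\mu_i((0,r))\le\kappa r^\alpha$, and some $\mu_i$ charges $(0,\infty)$.

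Let $\mathcal T=\{-n+1,\dots,n\}$ and $\boldsymbol\Sigma=[J_0(\omega_D(t-u))]_{t,u\in\mathcal T}$. This matrix is positive definite, since $f>0$ on an interval. For $\tau\in[0,1]$, form $\boldsymbol\Sigma(\tau)$ by multiplying the entries that link $\{t\le0\}$ with $\{t\ge1\}$ by $\tau$. If $\boldsymbol\Sigma'\succ0$ has those entries negated, then
$$\boldsymbol\Sigma(\tau)=\tfrac{1+\tau}2\boldsymbol\Sigma+\tfrac{1-\tau}2\boldsymbol\Sigma'\succeq\tfrac12\boldsymbol\Sigma. \tag{3}$$
Give each of the $L$ independent entries of $\mathbf h$ the covariance $\boldsymbol\Sigma(\tau)$, and take $s$ stationary. Define
$$\Phi_\tau(\mathbf r)=\mathsf P[|\mathbf h_t|<r_t\ \forall t\in\mathcal T],\qquad Z(\tau)=\sum_s\mathsf P[s]\int\Phi_\tau(\mathbf r)\prod_t\mu_{s_t}(dr_t). \tag{4}$$
Then $Z(1)=q_{2n}$ and $Z(0)=\boldsymbol\beta^\top\mathbf Q_n^2\mathbf 1$.

**Lemma 4 (Representation).** Fix $\tau$ and $\mathbf r$, and discard the slots with $r_t=\infty$. There is a joint law of $\mathbf h$ and random radii $R_t\le r_t$ with the following properties, where $\mathcal P=\{t:R_t=r_t\}$ is the set of *pinned* slots.

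(i) $\mathbf h$ has its Gaussian law conditioned on $\{|\mathbf h_t|<r_t\ \forall t\}$.

(ii) Given $R_t$, the vector $\mathbf h_t$ is uniform on the ball of radius $R_t$.

(iii) $\partial_\tau\log\Phi_\tau(\mathbf r)=-L\,\mathsf E[\partial_\tau\log\det\boldsymbol\Sigma(\tau)_{\mathcal P}]$. Here the subscript denotes a principal submatrix, and $\mathcal P$ is held fixed in the derivative.

*Proof.* See Appendix B. ∎

Now draw $(s,\mathbf r)$ with the weights in (4), normalized by $Z(\tau)$, and then draw $\mathcal P$ from Lemma 4.

**Lemma 5 (Large sets contain pinned slots).** For every $\varepsilon>0$ there is $m_0$, independent of $n$ and $\tau$, such that $\mathsf P[\mathcal P\cap\mathcal S=\emptyset]\le\varepsilon$ for every $\mathcal S\subseteq\mathcal T$ with $|\mathcal S|\ge m_0$.

*Proof.* See Appendix C. ∎

In $\mathcal H=L^2(f\,d\omega/2\pi)$, the functions $e^{\mathrm jt\omega}$, $t\in\mathcal T$, have Gram matrix $\boldsymbol\Sigma$. Let $\Pi_-$ and $\Pi_+$ be the orthogonal projections onto the spans of those with pinned $t\le0$ and pinned $t\ge1$, respectively. For an interval $\mathcal I\subseteq[1,2)$ of positive length, let $\xi_{T,\mathcal I}\in\mathcal H$ be the normalized indicator of $\{\omega:T(\omega_D-\omega)\in\mathcal I\}$.

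**Lemma 6 (Both sides recover the band edge).** There is $T_0=T_0(\mathcal I)$, independent of $n$ and $\tau$, such that
$$\mathsf E\|\xi_{T,\mathcal I}-\Pi_\pm\xi_{T,\mathcal I}\|\le\tfrac18\quad\text{for }T_0\le T\le\sqrt n .$$

*Proof.* See Appendix D. ∎

## V. Proof of the Main Results

### A. Proof of Proposition 1

Since $q_n$ is nonincreasing, $\lambda^n=\limsup_kq_{kn}^{1/k}$. Since $\boldsymbol\beta$ has positive entries, Gelfand's formula gives $(\boldsymbol\beta^\top\mathbf Q_n^k\mathbf 1)^{1/k}\to\rho(\mathbf Q_n)$. Lemma 3(i) and (ii) now give the two bounds, and also $B_n(\epsilon)^{1/n}\to1/\theta(\epsilon)$. Hence $\rho(\mathbf Q_n)^{1/n}\to\lambda$.

The spectral radius of a nonnegative matrix is at most its largest row sum, so
$$q_n\ge(\min_i\beta_i)\,\rho(\mathbf Q_n). \tag{5}$$
This proves $q_n^{1/n}\to\lambda$.

With short memory, Lemma 3(ii) at $\epsilon=0$, or Lemma 3(iii), gives $\mathbf Q_{kn}\le\kappa^k\mathbf Q_n^k$ with $\kappa$ independent of $n$. Thus $\lambda^n\le\kappa\rho(\mathbf Q_n)$, and (5) gives $q_n\ge\eta\lambda^n$. ∎

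### B. Proof of Proposition 2

Weight the law of $h$ by some $F\in\mathcal U$. By Anderson's inequality, $X=\Gamma|h_t|^2$ then has a nonincreasing density, which is a mixture of indicators of intervals $[0,y]$. Therefore
$$\underline D_{ii}\,\mathsf E[e^{-X}F]\le\mathsf E[\varphi_i(X)F]\le\overline D_{ii}\,\mathsf E[e^{-X}F].$$
Fix a state path and apply this to one slot at a time. Use $\mathsf E\exp(-\Gamma\sum_{t=1}^n|h_t|^2)=1/\det(\mathbf I+\Gamma\boldsymbol\Sigma_n)$, and sum over paths to obtain (1). Finally, $\log\det(\mathbf I+\Gamma\boldsymbol\Sigma_n)=nS(\Gamma)+I_n(\Gamma^{-1/2})$, and the last term is $o(n)$. ∎

### C. Proof of Proposition 3

Let $\sigma_k<1$ be the cosines of the principal angles between the ranges of $\Pi_-$ and $\Pi_+$. A Schur complement gives
$$\det\boldsymbol\Sigma(\tau)_{\mathcal P}=\det\boldsymbol\Sigma(0)_{\mathcal P}\prod_k(1-\tau^2\sigma_k^2).$$
For fixed $n$, the logarithmic derivatives of these finitely many determinants are bounded. We may therefore differentiate (4) under the integral. Lemma 4(iii) gives
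$$(\log Z)'(\tau)\ge2\tau\,\mathsf E\sum_k\sigma_k^2=2\tau\,\mathsf E\|\Pi_-\Pi_+\|_{\rm HS}^2, \tag{6}$$
where the norm is the Hilbert–Schmidt norm.

Fix an integer $K$, and split $[1,2)$ into $K$ equal intervals $\mathcal I$. Let $T$ range over the powers of two in $[\max_{\mathcal I}T_0(\mathcal I),\sqrt n]$. The vectors $\xi=\xi_{T,\mathcal I}$ have disjoint supports, so they are orthonormal. There are at least $\frac K2\log n-\kappa_K$ of them. Each satisfies
$$\|\Pi_-\Pi_+\xi\|\ge1-\|\xi-\Pi_-\xi\|-\|\xi-\Pi_+\xi\| .$$
By Lemma 6, $\mathsf E\|\Pi_-\Pi_+\xi\|^2\ge(3/4)^2>1/2$. Summing over $\xi$ and integrating (6) gives
$$Z(0)\le\kappa_Kn^{-K/4}q_{2n}. \tag{7}$$

Every $\mathsf E[d_i(\mathbf h_1)]$ is positive, so $\mathbf Q_1^l\ge\eta\mathbf 1\mathbf 1^\top$ for some $l$. By Lemma 3(i) and Proposition 1,
$$\eta q_n\le\eta\mathbf 1^\top\mathbf Q_n\mathbf 1\le\rho(\mathbf Q_{n+l})\le\lambda^{n+l}. \tag{8}$$
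In particular, $q_{2n}\le\kappa\lambda^{2n}$. As in (5), $\rho(\mathbf Q_n)^2\le\kappa Z(0)$. Hence (7) yields $\rho(\mathbf Q_n)\le\kappa_Kn^{-K/8}\lambda^n$. Inserting this in (8) gives the same bound for $q_n$, with a new constant. Since $K$ is arbitrary, the proposition follows. ∎

### D. Proof of Theorem 1

The formula for $\lambda$ and part (i) follow from Proposition 1, Lemma 1 and the root test. It remains to consider $\rho^2(\mathbf A)\lambda=1$.

With short memory, $\rho^{2n}(\mathbf A)q_n\ge\eta$ for all $n$, so $J=\infty$ by Lemma 1.

On a Clarke channel, let $\nu$ be the dimension of $\mathbf A$. The Jordan form gives $\|\mathbf A^n\|^2\le\kappa n^{2\nu-2}\rho^{2n}(\mathbf A)$ for $n\ge1$. Proposition 3 with $K=2\nu$ gives $\|\mathbf A^n\|^2q_n\le\kappa n^{-2}$, so $J<\infty$. ∎

### E. Proofs of the Corollaries

*Corollary 1.* The fading plays no role, so take it to be white. Then $\mathbf Q_n=(\mathbf{DM})^n$, and Theorem 1(ii) applies.

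*Corollary 2.* In Proposition 2 we have $\underline{\mathbf D}=\overline{\mathbf D}=\mathbf D$. Apply Theorem 1(iii).

*Corollary 3.* Condition on the channel path and on the earlier outcomes. Under any schedule, a given sensor fails to deliver in slot $t$ with probability at least $d_{s_t}(\mathbf h_t)$. The lower bound of Lemma 1 therefore holds for each plant, and Proposition 1 gives necessity.

For sufficiency we use the policy of [6]: serve the sensors cyclically on the best frequency, and move on only after a success. If a sensor delivers nothing during $k\ge N$ consecutive blocks of length $n$, then at most $N-1$ of the blocks contain a success. Apply the proof of Lemma 3(ii), with the $d_i$ replaced by $1$ on $N-1$ exceptional blocks. It bounds the probability of this event by
$$\kappa k^{N-1}B_n(\epsilon)^k\max_{k_1+\dots+k_N=k-N+1}\boldsymbol\beta^\top\mathbf Q_n^{k_1}\mathbf M^n\mathbf Q_n^{k_2}\cdots\mathbf M^n\mathbf Q_n^{k_N}\mathbf 1 .$$
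The upper limit of the $k$th root of this bound is at most $B_n(\epsilon)\lambda^n$. Choose $\epsilon$ and $n$ with $\rho_{\max}^2\lambda B_n(\epsilon)^{1/n}<1$, and apply (2).

*Corollary 4.* The matrices $\underline{\mathbf D}$ and $\overline{\mathbf D}$ have positive finite diagonals that do not depend on $\Gamma$. Also $S(\Gamma)=(\omega_D/\pi)\log\Gamma+O(1)$. This gives the order of $\lambda$. Since $\boldsymbol\Sigma_k\succ0$, (1) gives $q_k=\Theta(\Gamma^{-k})$ for each fixed $k$. The state of the fitted model is the list of the last $k$ outcomes, and only the all-drop state lies on a cycle of $\mathbf{DM}$. Hence $\lambda_k=q_{k+1}/q_k=\Theta(\Gamma^{-1})$. ∎

## VI. Numerical Results

Take the Pendubot of [1], with $\rho(\mathbf A)=1.15$ and slot length $T_s=15$ ms. Let $M=L=1$ and $d_1(x)=e^{-\Gamma|x|^2}$. A Doppler frequency $f_D$ gives $\omega_D=2\pi f_DT_s$. By Corollary 2, the critical SNR solves $e^{S(\Gamma)}=G$, where $G=1.15^2$.

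For Clarke's spectrum and $b=2\Gamma/\omega_D\ge1$, integration gives
$$S(\Gamma)=\frac{\omega_D}{\pi}\Big(\log\frac b2+\frac{\pi b}2-\sqrt{b^2-1}\,\arccos\frac1b\Big).$$
For comparison, take first-order autoregressive fading with the same one-step correlation $a=J_0(\omega_D)$. Its critical SNR is $(G-1)(G-a^2)/(G(1-a^2))$. The table evaluates these two formulas.

| $f_D$ (Hz) | 5 | 2 | 1 | 0.5 |
|---|---|---|---|---|
| Clarke, critical SNR (dB) | −0.3 | 8.6 | 25.9 | 63.3 |
| Autoregressive, critical SNR (dB) | −0.1 | 6.7 | 12.5 | 18.5 |

The two channels have the same law over any two consecutive slots, but their power requirements differ greatly in slow fading. At its exact critical SNR, the Clarke channel gives a stable estimator and the autoregressive channel does not.

## VII. Conclusions

Under Assumptions 1 and 2, the stability threshold of [1] extends to Markov–Rayleigh channels with any spectrum. The boundary is unstable for short-memory fading and stable for Clarke channels. For channels outside these two classes, Theorem 1 does not decide the case $\rho^2(\mathbf A)\lambda=1$. The proofs use the symmetry of the fading law, so Rician channels are not covered. Sensors that send raw measurements are not treated either.

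## Appendix A: Proofs of Lemmas 2 and 3

### A. Proof of Lemma 2

(i) Let $p(\mathbf x)$ be the density of $\mathbf y_t$ on its supporting subspace, multiplied by $\mathsf E[F\mid\mathbf y_t=\mathbf x]$. Both factors are nonincreasing along rays from the origin, the second by Anderson's inequality. If the subspace has real dimension $k\le2L$, then
$$\int g(\mathbf x/b)p(\mathbf x)\,d\mathbf x=b^k\int g(\mathbf x)p(b\mathbf x)\,d\mathbf x\ge b^{2L}\int g(\mathbf x)p(\mathbf x)\,d\mathbf x .$$

(ii) We use a splitting familiar from small-ball estimates, as in [16]. We may assume that every $d_{i_t}(\mathbf 0)$ is positive. Slots with $\sigma_t=0$ need no change. For the others, put $a_t=\min\{\sqrt{\sigma_t},1/2\}$. Quasi-concavity and $d_i\le d_i(\mathbf 0)$ give
$$d_i(\mathbf y_t+\mathbf e_t)\ge\min\Big\{d_i\Big(\frac{\mathbf y_t}{1-a_t}\Big),d_i\Big(\frac{\mathbf e_t}{a_t}\Big)\Big\}\ge d_i\Big(\frac{\mathbf y_t}{1-a_t}\Big)\frac{d_i(\mathbf e_t/a_t)}{d_i(\mathbf 0)}.$$
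Multiply over $t$ and take expectations. Royen's inequality splits off each factor that contains $\mathbf e_t$. Anderson's inequality gives $\mathsf E[d_i(\mathbf e_t/a_t)]\ge\mathsf E[d_i(\sigma_t\mathbf z/a_t)]$. Part (i) removes the dilations one slot at a time. ∎

### B. Proof of Lemma 3

Each entry of $\mathbf Q_n$ is a sum over state paths of a transition weight times $\mathsf E\prod_td_{s_t}(\mathbf h_t)$. It suffices to compare these expectations for a fixed path. Part (i) is then Royen's inequality.

(ii) Put $\mathbf y_t=\mathbf h_t+\epsilon\mathbf z_t$, with $\mathbf z$ independent standard white noise. By Lemma 2(ii), replacing $\mathbf h$ by $\mathbf y$ in $kn$ slots loses a factor of at most $\theta(\epsilon)^{-kn}$.

The Wiener–Masani theorem [17] states that the one-step prediction error covariance of $\mathbf y$, given its infinite past, has log-determinant $\frac1{2\pi}\int\log\det(\mathbf f+\epsilon^2\mathbf I)$. Let $\hat{\boldsymbol\Sigma}$ be the covariance of a block of length $n$ given its past. By the chain rule,
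$$\hat{\boldsymbol\Sigma}\preceq\boldsymbol\Sigma_n+\epsilon^2\mathbf I,\qquad\frac{\det(\boldsymbol\Sigma_n+\epsilon^2\mathbf I)}{\det\hat{\boldsymbol\Sigma}}=e^{I_n(\epsilon)}.$$
So the density of a Gaussian $\hat{\mathbf y}$ with covariance $\hat{\boldsymbol\Sigma}$ is at most $e^{I_n(\epsilon)}$ times the density of the block. For a function $F\in\mathcal U$ of the block, two uses of Anderson's inequality give
$$\mathsf E[F(\mathbf y)\mid\text{past}]\le\mathsf E[F(\hat{\mathbf y})]\le e^{I_n(\epsilon)}\mathsf E[F(\mathbf y)]\le e^{I_n(\epsilon)}\mathsf E[F(\mathbf h)].$$
Apply this to the $k$ blocks, starting from the last.

Finally, $\log\det(\boldsymbol\Sigma_n+\epsilon^2\mathbf I)$ is a sum of $n$ log-determinants of finite-past prediction error covariances. These decrease to the infinite-past value, so $I_n(\epsilon)=o(n)$.

(iii) Place the two blocks on either side of the cut between slots $0$ and $1$. Let $\mathbf z'$ be an independent copy of $\mathbf z$. Define $\tilde{\mathbf h}_t$ by the series in (S2), using $\mathbf z'_u$ in place of $\mathbf z_u$ whenever $u$ and $t$ lie on opposite sides of the cut. The two halves of $\tilde{\mathbf h}$ are independent, and each has the law of the corresponding half of $\mathbf h$.

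The covariance of $\tilde{\mathbf h}_t-\mathbf h_t$ is at most $\sigma_t^2\mathbf I$, where $\sigma_t^2=2\sum_{|k|\ge|t|}\|\boldsymbol\Psi_k\|^2$. Since $\sum_t\sigma_t^{\alpha/2}<\infty$, the product $\prod_{t\in\mathbb Z}\theta(\sigma_t)$ is positive. Lemma 2(ii) completes the proof. ∎

## Appendix B: Proof of Lemma 4

Let $\mathbf h$ have the unconditioned Gaussian law. Let $h'$ be one more independent scalar process with covariance $\boldsymbol\Sigma(\tau)$. Put $X_t=|\mathbf h_t|^2$ and $X'_t=|h'_t|^2$. The vectors $\mathbf X$ and $\mathbf X'$ have characteristic functions $\chi^{-L}$ and $\chi^{-1}$, where
$$\chi(\boldsymbol\omega)=\det(\mathbf I-\mathrm j\boldsymbol\Sigma(\tau)\operatorname{diag}\boldsymbol\omega)=\sum_{\mathcal S}\Delta_{\mathcal S}\prod_{t\in\mathcal S}(-\mathrm j\omega_t).$$
Here $\Delta_{\mathcal S}=\det\boldsymbol\Sigma(\tau)_{\mathcal S}>0$ and $\Delta_\emptyset=1$.

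Write $\partial_{\mathcal S}=\prod_{t\in\mathcal S}(-\partial/\partial x_t)$. For smooth, compactly supported $u$,
$$u(\mathbf x)=\sum_{\mathcal S}\Delta_{\mathcal S}\,\mathsf E[\partial_{\mathcal S}u(\mathbf x+\mathbf X')], \tag{9}$$
$$\partial_\tau\mathsf E[u(\mathbf X)]=-L\sum_{\mathcal S}(\partial_\tau\Delta_{\mathcal S})\,\mathsf E[\partial_{\mathcal S}u(\mathbf X+\mathbf X')]. \tag{10}$$
Indeed, for $u=e^{\mathrm j\boldsymbol\omega\cdot\mathbf x}$ these identities read $1=\chi\chi^{-1}$ and $\partial_\tau\chi^{-L}=-L(\partial_\tau\chi)\chi^{-L-1}$. Fourier inversion gives the general case, since $|\chi|\ge1$ and $\partial_\tau\chi$ is a polynomial. Identity (10) is Royen's [13].

Define positive measures $m_{\mathcal S}$ on $(\mathbf h,h')$ by
$$m_{\mathcal S}(g)=\mathsf E\Big[g\prod_{t\in\mathcal S}\delta(X_t+X'_t-r_t^2)\prod_{t\notin\mathcal S}1\{X_t+X'_t<r_t^2\}\Big].$$
The Dirac factors mean that the smooth Gaussian density is integrated over a product of spheres and balls in $\mathbb C^{L+1}$.

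Take $u=\prod_tu_t(x_t)$, where $u_t$ equals $1$ on $[0,r_t^2-\epsilon]$ and then decreases to $0$ at $r_t^2$. In (9), set $\mathbf x=\mathbf X$, multiply by a bounded continuous $g(\mathbf h)$, and take expectations. Letting $\epsilon\downarrow0$ in both identities gives
$$\mathsf E[g(\mathbf h)1\{|\mathbf h_t|<r_t\ \forall t\}]=\sum_{\mathcal S}\Delta_{\mathcal S}m_{\mathcal S}(g),\qquad\partial_\tau\Phi_\tau=-L\sum_{\mathcal S}(\partial_\tau\Delta_{\mathcal S})m_{\mathcal S}(1).$$
The limits are uniform in $\tau$, because the density is jointly continuous and the domain is bounded.

Give $(\mathbf h,h')$ the probability law $\Phi_\tau^{-1}\sum_{\mathcal S}\Delta_{\mathcal S}m_{\mathcal S}$, and put $R_t^2=X_t+X'_t$. Under $m_{\mathcal S}$, the pinned set is $\mathcal S$. Thus the last two identities give (i) and (iii).

Each $m_{\mathcal S}$ is invariant when one unitary map of $\mathbb C^{L+1}$ is applied to all the vectors $(\mathbf h_t,h'_t)$. Given $R_t$, the vector $(\mathbf h_t,h'_t)$ is therefore uniform on a sphere. The projection of this law onto $\mathbb C^L$ is uniform on the ball, which proves (ii). ∎

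## Appendix C: Proof of Lemma 5

No constant in this appendix depends on $n$ or $\tau$. We write $\Phi$ for $\Phi_\tau$.

### A. Preliminaries

Choose a smooth even $\hat\psi\ge0$, compactly supported in $(-\omega_D,\omega_D)$, with $\int\hat\psi=2\pi$. Its Fourier coefficients $\psi_k$ decay faster than every power. They satisfy $\psi_0=1$ and $\varrho:=\sup_{k\ne0}|\psi_k|<1$.

Let $\boldsymbol\psi=(\psi_{u-t})_{u\in\mathcal T}$. The Cauchy–Schwarz inequality gives $|\mathbf v^*\boldsymbol\psi|^2\le(\mathbf v^*\boldsymbol\Sigma\mathbf v)\frac1{2\pi}\int\hat\psi^2/f$ for every $\mathbf v$. Together with (3), this shows that
$$\boldsymbol\psi^*\boldsymbol\Sigma(\tau)^{-1}\boldsymbol\psi\le\kappa. \tag{11}$$

Fix $a>1$ with $a^3\varrho<1$. There are a state $i_*$ and radii $0<\underline r\le\bar r<\infty$ such that
$$\mu_{i_*}([\underline r,a\bar r])>0,\qquad\mu_i([\bar r,\infty])>0\quad\text{for all }i. \tag{12}$$
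To see this, let $r_*<\infty$ be the infimum of the union of the supports of the $\mu_i$, and let $i_*$ attain it. If $r_*>0$, take $\underline r=\bar r=r_*$. If $r_*=0$, take first $\bar r$ and then $\underline r$ small enough.

Given an integer $w\ge1$, put $b_k=a^3\bar rk^2|\psi_k|$. Call slot $t$ *good* if both of the following hold:

- (G1) $r_t\in[\underline r,a\bar r]$, and $r_{t+k}\ge\bar r$ for $0<|k|\le w$.
- (G2) $r_{t+k}\ge b_k$ for all $|k|>w$ with $t+k\in\mathcal T$.

### B. Many Good Slots Force a Pinned Slot

Condition on $(s,\mathbf r)$, and let $t$ be good. Constants in this subsection may depend on $w$, but not on $(s,\mathbf r)$.

Let $p(|\mathbf x|)$ be the density of the Gaussian vector $\mathbf h_t$ on the event $\{|\mathbf h_u|<r_u\ \forall u\ne t\}$, divided by $\Phi(\mathbf r)$. It is radial by unitary invariance and log-concave by Prékopa's theorem. Thus $p$ is nonincreasing. Let $\operatorname{vol}(y)$ be the volume of the ball of radius $y$ in $\mathbb C^L$. The density integrates to $1$ over $|\mathbf x|<r_t$, so $p(\underline r/2)\le1/\operatorname{vol}(\underline r/2)$.

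We next bound $p$ from below at a radius larger than $r_t$. Fix a unit vector $\mathbf e\in\mathbb C^L$, and define
$$\boldsymbol\phi_u=a^3\bar r\psi_{u-t}\mathbf e,\qquad\mathcal K=\{|\mathbf h_t|<(a^3-a^2)\bar r,\ \ |\mathbf h_u|<r_u-|\boldsymbol\phi_u|\ \ \forall u\ne t\}.$$
Applying Lemma 2(i) in each slot gives, for the unconditioned Gaussian law,
$$\frac{\mathsf P[\mathcal K]}{\Phi(\mathbf r)}\ge\Big(\min\{1,a^2-a\}\,(1-a^3\varrho)^{2w}\prod_{|k|\ge2}(1-k^{-2})\Big)^{2L}>0 .$$
Since $\mathcal K$ is symmetric, shifting the Gaussian density and using (11) gives $\mathsf P[\boldsymbol\phi+\mathcal K]\ge\eta\mathsf P[\mathcal K]$. On $\boldsymbol\phi+\mathcal K$, all constraints with $u\ne t$ hold, and $a^2\bar r<|\mathbf h_t|<2a^3\bar r$. Therefore $p(a^2\bar r)\ge\eta$.

By concavity, the slopes of $\log p$ on $[\underline r/2,a\bar r]$ are at least its chord slope over $[a\bar r,a^2\bar r]$. Hence, on $[\underline r/2,a\bar r]$,
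$$\eta\le p\le\kappa,\qquad p\text{ is }\kappa\text{-Lipschitz}. \tag{13}$$

Now use the law of Lemma 4. For $0<y<r_t$, parts (i) and (ii) give $p(y)=\mathsf E[1\{R_t>y\}/\operatorname{vol}(R_t)]$. Letting $y\uparrow r_t$ gives $p(r_t)=\mathsf P[t\in\mathcal P]/\operatorname{vol}(r_t)$. So on the event $t\notin\mathcal P$, the vector $\mathbf h_t$ has density $p(|\mathbf x|)-p(r_t)$ in the ball of radius $r_t$. For $0<\epsilon\le\underline r/2$, (13) yields
$$\mathsf P[|\mathbf h_t|\ge r_t-\epsilon,\ t\notin\mathcal P]\le\kappa\epsilon^2. \tag{14}$$

By Prékopa's theorem, $\log\Phi$ is concave in the finite radii. At a good slot, $\partial_{r_t}\log\Phi=\operatorname{vol}'(r_t)p(r_t)\ge\eta$. For a set $\mathcal G$ of $m$ good slots, it follows that
$$\mathsf P[|\mathbf h_t|<r_t-\epsilon\ \ \forall t\in\mathcal G]=\frac{\Phi(\mathbf r-\epsilon\mathbf 1_{\mathcal G})}{\Phi(\mathbf r)}\le e^{-\eta m\epsilon}.$$
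Combine this with (14), and take $\epsilon=m^{-2/3}$. For large $m$,
$$\mathsf P[\mathcal P\cap\mathcal G=\emptyset\mid s,\mathbf r]\le e^{-\eta m^{1/3}}+\kappa m^{-1/3}. \tag{15}$$

### C. A Large Set Contains Many Good Slots

For $\mathcal W\subseteq\mathcal T$, let $\Phi^{\mathcal W}$ be $\Phi$ with the constraints in $\mathcal W$ removed. Royen's inequality gives
$$\Phi^{\mathcal W}\prod_{u\in\mathcal W}\mathsf P[|\mathbf z|<r_u]\le\Phi\le\Phi^{\mathcal W},$$
where $\mathbf z$ is standard Gaussian. Inserting this in the weights (4) has two consequences.

(a) Given all states and all other radii, the probability that $r_u<y$ is at most $\kappa_0y^\alpha$. The constant $\kappa_0$ does not depend on $w$.

(b) Suppose that $\mathbf M^{w+1}$ has positive entries and $t\pm(w+1)\in\mathcal T$. Given all states and radii outside the window $[t-w,t+w]$, condition (G1) has probability at least some $\eta_w>0$. For this, keep only the state paths with $s_t=i_*$, and use (12).

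Given $\varepsilon>0$, choose the following integers in order:

1. $w$, so that $\mathbf M^{w+1}$ has positive entries and $\kappa_0\sum_{|k|>w}b_k^\alpha\le\varepsilon$;
2. $m$, so that (15) holds with right side at most $\varepsilon$;
3. $m'$, so that a binomial $(m',\eta_w)$ variable is below $2m$ with probability at most $\varepsilon$;
4. $w'>w$, so that $m'\kappa_0\sum_{|k|>w'}b_k^\alpha\le\varepsilon$.

Every sufficiently large $\mathcal S$ contains $m'$ slots at distance more than $2w'$ from each other and from the ends of $\mathcal T$. Let $\mathcal W$ be the union of their windows. By (b), at least $2m$ of these slots satisfy (G1), except with probability $\varepsilon$. Keep the first $2m$ that do.

By (a) and choice 4, the probability that a radius inside $\mathcal W$ violates (G2) for any of the $m'$ slots is at most $\varepsilon$.

Condition on the radii in $\mathcal W$, which determine the kept slots. By (a) and choice 1, each kept slot has a violation of (G2) outside $\mathcal W$ with probability at most $\varepsilon$. By Markov's inequality, more than $m$ of them have one with probability at most $2\varepsilon$.

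Thus $\mathcal S$ contains $m$ good slots with probability at least $1-4\varepsilon$. By (15), $\mathsf P[\mathcal P\cap\mathcal S=\emptyset]\le5\varepsilon$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

## Appendix D: Proof of Lemma 6

We treat $\Pi_+$. For $\Pi_-$, use functions supported on $(-\infty,0)$ in the same argument.

### A. Approximation Using All Positive Slots

For $g\in C_c^\infty(0,\infty)$, let $\hat g(u)=\int g(x)e^{-\mathrm jux}dx$ and
$$Y_T(\omega)=T^{-3/4}\sum_tg(t/T)e^{\mathrm jt(\omega-\omega_D)}.$$
Since $\omega_D<\pi$, Poisson summation gives
$$Y_T(\omega)=T^{1/4}\hat g(T(\omega_D-\omega))+o(1),$$
uniformly on the band. For a bounded, rapidly decreasing $\phi$, the substitution $u=T(\omega_D-\omega)$ gives
$$\|T^{1/4}\phi(T(\omega_D-\cdot))\|^2=\frac1\pi\int_0^{2\omega_DT}\frac{|\phi(u)|^2\,du}{\sqrt{u(2\omega_D-u/T)}}\ \longrightarrow\ \|\phi\|_*^2:=\frac1{\pi\sqrt{2\omega_D}}\int_0^\infty\frac{|\phi(u)|^2}{\sqrt u}\,du .$$

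We claim that the functions $\hat g$ are dense in the Hilbert space with norm $\|\cdot\|_*$. Splitting the integral at $u=1$ gives $\|\hat g\|_*\le\kappa(\|g\|_{L^1}+\|g\|_{L^2})$. So their closure contains $(y+\mathrm ju)^{-1}$, the transform of $e^{-yx}1\{x>0\}$, for every $y>0$.

Suppose that $\phi$ is orthogonal to all these functions. The Cauchy transform
$$\int_0^\infty\frac{\overline{\phi(u)}\,u^{-1/2}}{u-z}\,du$$
is analytic on the connected set $\mathbb C\setminus[0,\infty)$, and it vanishes on a half of the imaginary axis. It therefore vanishes identically. Stieltjes inversion gives $\phi=0$, which proves the claim.

By approximating $1_{\mathcal I}/\|1_{\mathcal I}\|_*$, we can thus fix $g$ such that
$$\|\xi_{T,\mathcal I}-Y_T\|\le\tfrac1{16}\quad\text{for all large }T. \tag{16}$$

### B. Restriction to the Pinned Slots

Let $\zeta=e^{-2\mathrm j\omega_D}\ne1$. Divide the positive integers into cells of length $\ell$, and keep the $O(T/\ell)$ cells that meet the smallest interval containing the support of $g(\cdot/T)$. For large $T\le\sqrt n$, they lie in $\mathcal T$. Below, $\kappa$ depends only on $g$ and $\omega_D$, while $\kappa_\ell$ may also depend on $\ell$.

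Let $v$ be a sequence supported on these cells, with $|v_t|\le\kappa\ell$. For cell $j$, define
$$V_j=\Big|\sum_{t\in\text{cell }j}v_t\Big|+\Big|\sum_{t\in\text{cell }j}v_t\zeta^t\Big| .$$
The expansion $J_0(x)=\sqrt{2/(\pi x)}\cos(x-\pi/4)+O(x^{-3/2})$ gives
$$J_0(\omega_Dk)e^{-\mathrm j\omega_Dk}=(c_\pm+c'_\pm\zeta^k)|k|^{-1/2}+O(|k|^{-3/2}),$$
where the constants depend on the sign of $k$.

For $t$ and $u$ in different cells $j$ and $j'$, replacing $|t-u|^{-1/2}$ by $(\ell|j-j'|)^{-1/2}$ causes an error of at most $\kappa_\ell|j-j'|^{-3/2}$. In the quadratic form below, these errors, the Bessel remainders and the pairs within one cell contribute at most $\kappa_\ell T$. Also, $\sum_{j'\ne j}(\ell|j-j'|)^{-1/2}\le\kappa T^{1/2}/\ell$. Hence
$$\Big\|T^{-3/4}\sum_tv_te^{\mathrm jt(\omega-\omega_D)}\Big\|^2\le\frac{\kappa}{T\ell}\sum_jV_j^2+\kappa_\ell T^{-1/2}. \tag{17}$$

Fix $\varepsilon>0$. The set $\mathcal B=\{t:|\zeta^t-1|<\varepsilon\}$ consists of return times of a circle rotation, so it has bounded gaps. Call cell $j$ *usable* if it contains a pinned slot $t_j\in\mathcal B$ and a pinned slot $t'_j\in\mathcal B+1$. By Lemma 5, we can fix $\ell\ge1/\varepsilon$ so that each cell is usable with probability at least $1-\varepsilon^2$.

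Let $b,b'$ solve $b+b'=1$ and $b+b'\zeta=0$. Put $G_j=\sum_{t\in\text{cell }j}g(t/T)$. On a usable cell, set
$$v_t=g(t/T)-G_j\big(b\,1\{t=t_j\}+b'\,1\{t=t'_j\}\big).$$
On every other cell, set $v_t=g(t/T)$. Then $Y_T-T^{-3/4}\sum_tv_te^{\mathrm jt(\omega-\omega_D)}$ lies in the range of $\Pi_+$.

On a usable cell, $\sum_tv_t=0$ and $|b\zeta^{t_j}+b'\zeta^{t'_j}|\le\kappa\varepsilon$. Summation by parts gives $|\sum_{t\in\text{cell }j}g(t/T)\zeta^t|\le\kappa$. So $V_j\le\kappa\varepsilon\ell$ on usable cells, while $V_j\le\kappa\ell$ on all cells. It follows that $\mathsf E[V_j^2]\le\kappa\varepsilon^2\ell^2$, and (17) gives
$$\mathsf E\|Y_T-\Pi_+Y_T\|^2\le\kappa\varepsilon^2+\kappa_\ell T^{-1/2}.$$
Choose $\varepsilon$ small and then $T_0$ large, so that the right side is at most $16^{-2}$. Together with (16), this proves the lemma. ∎
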